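\documentclass[preprint,11pt,a4paper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lT}{\underline{T}}

\begin{document}
\begin{frontmatter}

\title{How Long Lower Reachability Can Take in Imprecise Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider imprecise Markov chains on $N$ states, given by compact convex sets of transition matrices with separately specified rows. Sangalli, Reubsaet, Quaeghebeur and Krak show that four notions of lower reachability coincide when the target set is closed; $N-1$ applications of the lower transition operator then decide all of them. We ask how much of this survives for other targets. Call the first time at which the iterated operator gives the target positive probability the \emph{horizon}. Suppose that all target states return to the target with positive lower probability at a common time between $1$ and $r$, where $r\le 2^N/N$. We show that the largest finite horizon then has order exactly $r\log(2^N/r)$. For arbitrary targets, it lies between constant multiples of $2^N/\sqrt N$ and $2^N\log N/\sqrt N$. Our examples use only probability intervals, and the latter one has a single target state and at most $71$ imprecise rows. The upper bounds come from an entropy inequality and apply to the orbits of arbitrary monotone Boolean networks. Finally, we prove that the notion which asks for one time that suits all homogeneous chains is $\Sigma_2^p$-complete for rational probability intervals.
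\end{abstract}

\end{frontmatter}

\section{Introduction}
The first step in computing a hitting probability is to find out whether it is positive. For a homogeneous Markov chain on $N$ states this is a question about paths in a graph, and a target that can be reached at all can be reached within $N-1$ steps.

An imprecise Markov chain (IMC) replaces the transition matrix by a set of matrices~\cite{decooman,krak}, and there are then several ways to say that the target is reached whichever matrix is used. Sangalli et al.~\cite{sangalli} compare four of them. Two, called (LR0) and (LR1), are equivalent and are decided by a recursion of at most $N-1$ steps, which De Bock~\cite{debock} had used in continuous time. The other two require a single time $n$ at which the target has positive probability, either under every homogeneous chain (LR2) or under the $n$-th power of the lower transition operator (LR3). These are strictly stronger in general, but all four agree if the target is closed~\cite[Proposition~3.8]{sangalli}. We examine how far this proposition, and the short test that comes with it, can be extended.

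The closest earlier results concern Boolean networks and automata, because the supports of the powers in (LR3) form an orbit of a monotone map on the subsets of the state space. Counting subsets bounds such an orbit by $2^N$. A \emph{cycle} is an antichain, so Sperner's theorem~\cite{sperner} bounds it by $\binom{N}{\lfloor N/2\rfloor}=\Theta(2^N/\sqrt N)$, and unrestricted monotone maps attain this; the observation goes back to Gilbert~\cite{gilbert}. It does not cover the part of an orbit that precedes the cycle, for which we know of no earlier bound of smaller order than $2^N$. For simple update rules, Just and Enciso~\cite{just} construct monotone networks of in-degree two with cycles of length $c^N$ for each fixed $c<2$. As a decision problem, (LR3) corresponds to nonemptiness of one-letter alternating automata, which is PSPACE-complete~\cite{holzer,jancar}; see also the work on synchronising Markov decision processes~\cite{doyen}. These hardness results do not apply to (LR2), where the matrix cannot change over time.

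We add to this work in three ways.
\begin{enumerate}
\item[(i)] We construct IMCs specified by probability intervals in which (LR3) first holds after $\Omega(2^N/\sqrt N)$ steps. Only a bounded number of their rows are imprecise.
\item[(ii)] We prove that (LR3), if it holds, always does so within $O(2^N\log N/\sqrt N)$ steps. We also relax closedness to a bound $r$ on the return time of the target, and find the exact order $r\log(2^N/r)$ of the worst case for all $r\le 2^N/N$.
\item[(iii)] We prove that (LR2) is $\Sigma_2^p$-complete for rational probability intervals.
\end{enumerate}
For arbitrary targets a factor $\log N$ remains between (i) and (ii).

Section~\ref{sec:prelim} collects the definitions, and Section~\ref{sec:horizon} states the main theorem. Section~\ref{sec:lower} builds the examples and Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lr2} treats (LR2), and Section~\ref{sec:conclusion} lists the questions that remain.

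\section{Preliminaries}\label{sec:prelim}
This section fixes the model and translates (LR3) into a statement about sets. Throughout, $\X$ is a set of $N\ge2$ states, $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, and logarithms are to base two.

\subsection{Imprecise Markov Chains}
An IMC is given by a nonempty compact convex set $\T_x$ of probability mass functions on $\X$ for each $x\in\X$. We call $\T_x$ the \emph{row} of $x$, and write $\T$ for the set of matrices $T$ with $T(x,\cdot)\in\T_x$ for all $x$. The lower transition operator is
\[
[\lT f](x)\coloneqq\min_{\pi\in\T_x}\sum_{z\in\X}\pi(z)f(z).
\]
A row is \emph{precise} if it has one element, \emph{deterministic} if that element is a point mass, and \emph{vacuous on $Y$} if it consists of all mass functions supported in $Y$. It is given by \emph{probability intervals}~\cite{campos} if it consists of all mass functions $\pi$ with $l(z)\le\pi(z)\le u(z)$, for given bounds $l$ and $u$. Precise and vacuous rows are special cases. An IMC whose rows all have this form is an \emph{interval chain}.

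\subsection{Lower Reachability}
Let $\D\subseteq\X$ be a nonempty target and let $x\in\X$. We keep the labels of~\cite{sangalli}.
\begin{description}
\item[(LR0)] For every $T\in\T$ there is $n\in\N_0$ with $[T^n\one_\D](x)>0$.
\item[(LR1)] $x\in\D_k$ for some $k$, where $\D_0=\D$ and $\D_{k+1}=\D_k\cup\{z:[\lT\one_{\D_k}](z)>0\}$.
\item[(LR2)] There is $n\in\N_0$ with $[T^n\one_\D](x)>0$ for every $T\in\T$.
\item[(LR3)] There is $n\in\N_0$ with $[\lT^n\one_\D](x)>0$.
\end{description}
It is known that (LR3)$\Rightarrow$(LR2)$\Rightarrow$(LR1)$\Leftrightarrow$(LR0), and that all four are equivalent if $\D$ is \emph{closed}, meaning that no $T\in\T$ allows a transition out of $\D$~\cite[Propositions~3.5 and~3.8]{sangalli}.

\subsection{Supports and Monotone Maps}
A map $G:2^\X\to2^\X$ is \emph{monotone} if $S\subseteq S'$ implies $G(S)\subseteq G(S')$. Such a map is also called a monotone Boolean network. The \emph{orbit} of $S$ is the sequence $(G^n(S))_{n\in\N_0}$, and its \emph{size} is the number of different sets in it. If the size is $\Lambda$, then the first $\Lambda$ terms are pairwise different. The \emph{support map} of an IMC is
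\[
F(S)\coloneqq\{x\in\X:[\lT\one_S](x)>0\}.
\]
The next two lemmas are elementary and are proved in the appendix.

\begin{lemma}\label{lem:support}
The support map is monotone, and $F^n(\D)=\{x:[\lT^n\one_\D](x)>0\}$ for all $n\in\N_0$.
\end{lemma}

\begin{lemma}\label{lem:interval}
Let $a:\X\to\N_0$, write $a(S)=\sum_{z\in S}a(z)$, and let $\theta$ be an integer with $1\le\theta\le a(\X)$. The probability intervals
\[
0\le\pi(z)\le\min\Bigl\{1,\frac{a(z)}{a(\X)-\theta+1}\Bigr\},\qquad z\in\X,
\]
define a nonempty row. If this is the row of $x$, then $x\in F(S)$ if and only if $a(S)\ge\theta$.
\end{lemma}
We call this the row with \emph{weights} $a$ and \emph{threshold} $\theta$. Weights that are not mentioned are zero.

\section{The Horizon of Lower Reachability}\label{sec:horizon}
We now introduce the quantity to be bounded, along with a parameter that relaxes closedness.

\begin{defn}
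If (LR3) holds, the \emph{horizon} of $x$ is the least $n\in\N_0$ with $[\lT^n\one_\D](x)>0$. The \emph{return time} of $\D$ is the least $p\in\N$ with $[\lT^p\one_\D](z)>0$ for all $z\in\D$, and is infinite if there is none. We write $\tau(N)$ for the largest horizon over all IMCs on $N$ states, all targets and all states satisfying (LR3), and $\tau(N,r)$ for the same maximum over targets with return time at most $r$.
\end{defn}

A closed target has return time one, and this weaker property already makes the four definitions equivalent. Indeed, $\D\subseteq F(\D)$ makes the orbit of $\D$ nondecreasing, so $\D_k=F^k(\D)$ and (LR1) implies (LR3), with horizon at most $N-1$. The equivalence does not extend to return time two.

\begin{ex}
Let $\X=\{1,2,3\}$ and $\D=\{3\}$. Let the row of $1$ be vacuous on $\{2,3\}$, and let $2$ and $3$ move to each other deterministically. The return time is two and state $1$ satisfies (LR0). One extreme matrix takes it to $\D$ only at even times and the other only at odd times, so (LR2) and (LR3) fail.
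\end{ex}

The bound on the horizon does extend, in the following form.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that, for all $N\ge2$,
\begin{enumerate}
\item[(a)] $\displaystyle c\,r\log\frac{2^N}{r}\le\tau(N,r)\le C\,r\log\frac{2^N}{r}$ \ for all integers $1\le r\le 2^N/N$;
\item[(b)] $\displaystyle c\,\frac{2^N}{\sqrt N}\le\tau(N)\le C\,\frac{2^N\log N}{\sqrt N}$.
\end{enumerate}
Both lower bounds hold for interval chains. The one in (b) holds with a single target state and at most $71$ rows that are not precise.
\end{theorem}

The elementary upper bound is $\tau(N,r)\le\min\{rN,2^N\}$. Part (a) shows that this has the right order for $r\le2^{(1-\varepsilon)N}$ with $\varepsilon>0$ fixed, whereas at $r=\lfloor2^N/N\rfloor$ it is too large by a factor of order $N/\log N$. The proof of the theorem occupies the next two sections.

\section{Interval Chains with a Long Horizon}\label{sec:lower}
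Both lower bounds rest on a clock: an interval chain whose support map has a cycle within a constant factor of Sperner's bound.

\begin{prop}\label{prop:clock}
For every $m\ge16$ there is an interval chain on $m+68$ states, and pairwise different nonempty sets $Z_0,\dots,Z_{p-1}$ of equal cardinality, such that $F(Z_i)=Z_{(i+1)\bmod p}$ for all $i$ and
\begin{equation}\label{eq:period}
\frac{2^m}{32\sqrt m}\le p\le\frac{2^m}{\sqrt m}.
\end{equation}
Seventy of its rows have the form of Lemma~\ref{lem:interval}, and the others are deterministic.
\end{prop}

We first describe a shift register that conserves its number of ones, and then turn it into an interval chain. Circulating registers have been used to produce long orbits before~\cite{just,space}. Here we can afford only a constant number of auxiliary states, so the register has to recognise the start of its word without a position counter. It does so from a single long run of ones. The word is changed by exchanging its first occurrence of $01$, as in the bubble languages of Ruskey, Sawada and Williams~\cite{bubble,debruijn}, and the count uses classical cycle joining~\cite{golomb}.

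\subsection{A Shift Register of Constant Weight}
Put $\ell=\lceil\log m\rceil$, $k=m-\ell-2$ and $t=\lfloor k/2\rfloor$. Let $V$ be the set of binary words of length $k$ with $t$ ones in which every run of ones, except possibly a run starting at the first position, has length at most $\ell$. Let $Y\subseteq\{0,1\}^m$ consist of all cyclic rotations of the words
\[
1^{\ell+1}\,w\,0,\qquad w\in V.
\]
Read cyclically, such a word has exactly one run of more than $\ell$ ones. Hence $y\in Y$ determines both $w$ and the rotation, and $|Y|=m|V|$. We call the displayed block $1^{\ell+1}$ the \emph{marker} and the final zero the \emph{separator}.

For $y=y_1\cdots y_m\in Y$, let $\alpha(y)=1$ if the last $\ell+1$ ones of $y$ are consecutive, and $\alpha(y)=0$ otherwise. Let $\beta(y)=y_3y_4\cdots y_{\ell+2}$, where the bits are multiplied. One step of the register consists of two operations:
\begin{enumerate}
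\item if $\alpha(y)=1$ and $\beta(y)=0$, exchange $y_1$ and $y_2$;
\item move the first bit to the end.
\end{enumerate}

\begin{lemma}\label{lem:cycle}
The step is a cyclic permutation of $Y$, and $p=|Y|$ satisfies \eqref{eq:period}.
\end{lemma}
\begin{proof}
For $a,b\ge0$ and a word $u$ that does not begin with $1^\ell$, join the two words
\[
1^a0^b\,01\,u\qquad\text{and}\qquad1^a0^b\,10\,u
\]
of length $k$ with $t$ ones by an edge labelled $a+b+1$. Each of them belongs to $V$ exactly when $u$ has no run of more than $\ell$ ones. So no edge leaves $V$.

Every $w\in V$ other than $1^t0^{k-t}$ is of the first form in exactly one way, namely at its first occurrence of $01$. The corresponding $u$ does not begin with $1^\ell$, because $w\in V$. Thus $w$ has exactly one edge to a lexicographically larger word, and the graph on $V$ is a tree. Moreover, no word has two edges with the same label.

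We now determine when the first operation changes $y$. Suppose that $y_1$ is the letter $w_i$, with $1\le i<k$. Then $\alpha(y)=1$ exactly when $w_1\cdots w_{i-1}$ has the form $1^a0^b$. Because of the separator, $\beta(y)=0$ exactly when $w_{i+2}\cdots w_k$ does not begin with $1^\ell$. So $y$ changes if and only if $w$ has an edge labelled $i$, and then $w$ is replaced by the other end of that edge.

In the remaining positions nothing changes. If $y_1$ is $w_k$ or the separator, then $\beta(y)=1$. If it is one of the first $\ell$ letters of the marker, then $y_1=y_2$. If it is the last letter of the marker, then $y$ ends in $01^\ell$ and $\alpha(y)=0$.

The first operation is therefore a product of disjoint transpositions of $Y$, one for each edge of the tree. The second is a permutation with one cycle for each $w\in V$. Composing a permutation with a transposition of points in different cycles merges those two cycles. Adding the edges of the tree one at a time shows that the step has a single cycle.

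All words in $Y$ have equally many ones, so $|Y|\le\binom m{\lfloor m/2\rfloor}\le2^m/\sqrt m$. For the lower bound, choose a word of length $k$ with $t$ ones uniformly at random. Any $\ell+1$ given positions all carry a one with probability at most $2^{-\ell-1}\le1/(2m)$. Hence at least half of these words belong to $V$. Since $\binom kt\ge2^k/(2\sqrt k)$ and $2^{\ell+2}\le8m$, we get
\[
|Y|\ge\frac m2\cdot\frac{2^{m-\ell-2}}{2\sqrt m}\ge\frac{2^m}{32\sqrt m}.\qedhere
\]
\end{proof}

\subsection{From the Register to Probability Intervals}
The register is not monotone, but on sets of a fixed cardinality every threshold function agrees with one that has positive weights. It therefore suffices to express the step by threshold functions of a set of bits whose sum is constant. For the finite control we use one indicator per control value, a standard device from neural networks~\cite{minsky}.

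\begin{proof}[Proof of Proposition~\ref{prop:clock}]
Besides $\alpha$ and $\beta$, consider the products
\[
\beta^+=y_4\cdots y_{\ell+3},\qquad\gamma=y_{m-\ell+1}\cdots y_{m-1},\qquad\gamma^+=y_{m-\ell+2}\cdots y_m,
\]
and the control vector $q=(y_1,y_2,y_m,\alpha,\beta,\gamma)\in\{0,1\}^6$. We describe $y\in Y$ by the following $m+68$ bits:
\begin{itemize}
\item the bits $y_1,\dots,y_m$;
\item for each $v\in\{0,1\}^6$, the indicator $\chi_v$ of the condition $q=v$;
\item the four bits $\beta^+$, $1-\beta^+$, $\gamma^+$ and $1-\gamma^+$.
\end{itemize}
These bits are the states of the chain, and $Z(y)$ is the set of those that equal one. The map $y\mapsto Z(y)$ is injective, and $|Z(y)|=s\coloneqq\ell+t+4$ for every $y$.

Let a prime denote the value after one step. The bits $y_1'$ and $y_m'$ are functions of $q$, and $y_j'=y_{j+1}$ for $2\le j<m$. The bit $\alpha'$ is also a function of $q$. If $y_m'=1$, then $\alpha'=\gamma y_m$. If $y_m'=0$, then $\alpha'=\alpha$, because $y$ has at least $\ell+3$ ones and so its last $\ell+1$ ones lie among $y_3,\dots,y_m$. Finally,
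\begin{gather*}
q'=(y_1',\,y_3,\,y_m',\,\alpha',\,\beta^+,\,\gamma^+),\\
(\beta^+)'=y_5\cdots y_{\ell+4},\qquad(\gamma^+)'=y_{m-\ell+3}\cdots y_m\,y_m'.
\end{gather*}

Any $\{0,1\}$-valued function of $q$ is a sum of some of the $\chi_v$. The formulas above thus express each new bit as a product, or as one minus a product, of $\{0,1\}$-valued affine functions of the old bits with integer coefficients. For example, $\chi_v'$ is the product of a function of $q$ and three factors that test $y_3$, $\beta^+$ and $\gamma^+$. A product of $j$ such factors equals one exactly when their sum is at least $j$, and equals zero exactly when their sum is at most $j-1$. So for each state $x$ there are integers $a_0(z)$ and $\theta_0$ such that, for all $y\in Y$,
\[
x\in Z(y')\iff a_0(Z(y))\ge\theta_0 .
\]

Replace $a_0$ by $a=a_0+B$ and $\theta_0$ by $\theta=\theta_0+Bs$. This preserves the equivalence, since $|Z(y)|=s$. As $0<s<m+68$, a large integer $B$ makes all weights positive and gives $1\le\theta\le a(\X)$. We use the row of Lemma~\ref{lem:interval} for every state except $y_2,\dots,y_{m-1}$, and let $y_j$ move deterministically to $y_{j+1}$ for $2\le j<m$. Then $F(Z(y))=Z(y')$ for all $y\in Y$, and Lemma~\ref{lem:cycle} finishes the proof.
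\end{proof}

\subsection{Proof of the Lower Bounds}
A deterministic path through all $N$ states, ending in an absorbing target, has return time one and horizon $N-1$. After decreasing $c$, this settles both parts for bounded $N$, and part (a) for $r<2^{14}$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}(b)]
Take the clock with $m=N-70$ and add two states $o$ and $x$. The row of $x$ is vacuous on $Z_{p-1}$, and $o$ moves deterministically to $x$. Modify the row of each state in $Z_0$ as follows. If it is deterministic, move half of its mass to $o$. Otherwise, give $o$ a weight equal to the threshold.

With $\D=\{o\}$ we have $F(\D)=Z_0$. For sets not containing $o$, the clock states are updated as before. A set $Z_i$ contains $Z_{p-1}$ only if $i=p-1$. Hence $F^{i+1}(\D)=Z_i$ for $0\le i<p$, and $x\in F^{p+1}(\D)$. The horizon of $x$ is $p+1>2^{N-75}/\sqrt N$, and at most $71$ rows are not precise.
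\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}(a)]
Let $N$ be large and $2^{14}\le r\le2^N/N$. Take the largest $m\ge16$ with $2^m/\sqrt m\le r$. Then $2^m/\sqrt m>r/2$, so the clock has period $r/64\le p\le r$. Also $m\le N$, and therefore $m\le\log r+\frac12\log N$. Since $\log(2^N/r)\ge\log N$, the number of unused states is
\[
d\coloneqq N-m-68\ge\tfrac12\log(2^N/r)-68\ge\tfrac14\log(2^N/r).
\]

Call them $x_1,\dots,x_d$. Put $U_1=Z_{p-1}$ and $U_j=Z_{p-1}\cup\{x_{j-1}\}$ for $j\ge2$. The row of $x_j$ has weight one on each state of $U_j$, weight $|U_j|$ on $x_j$, and threshold $|U_j|$. Thus $x_j\in F(S)$ exactly when $x_j\in S$ or $U_j\subseteq S$. For $\D=Z_0$, induction on $n$ gives
\[
F^n(\D)=Z_{n\bmod p}\cup\{x_j:jp\le n\}.
\]
The return time is $p\le r$, and the horizon of $x_d$ is $dp\ge r\log(2^N/r)/256$.
\end{proof}

\section{Upper Bounds for Monotone Maps}\label{sec:upper}
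We turn to showing that the examples above leave little room for improvement. The only property of the support map that we use is monotonicity.

\subsection{Rising Trajectories}
A \emph{rising trajectory} of length $K\ge1$ for a monotone map $G$ is a sequence $S_0\subsetneq S_1\subsetneq\dots\subsetneq S_K$ with $S_{j+1}=G(S_j)$. A single one can have length $N$. The next result says that many long ones cannot stay apart.

\begin{prop}\label{prop:rising}
There is an absolute constant $C_1$ with the following property. If a monotone map on $2^\X$ has $p$ rising trajectories of length $K$ whose last sets are pairwise different, then
\[
K\le C_1\log\frac{N2^N}{p}.
\]
\end{prop}

Griggs, Stahl and Trotter~\cite{gst} bound the number of chains of a given length when sets from different chains are never comparable. In Proposition~\ref{prop:rising} they may be comparable, and the common map $G$ replaces that hypothesis.

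Before proving the proposition we establish an inequality for the mean size of the sets. It says that growth which is fast compared with $N-\log p$ has to speed up. The idea is to add a random part of $S_2\setminus S_0$ to $S_0$. The resulting set must leave much uncertainty about the trajectory, since it holds only $N$ bits. On the other hand, its images under $G$ track the trajectory, and this limits the uncertainty.

We use Shannon entropy $H$, with its chain rule and subadditivity~\cite{cover}, and write $h$ for the binary entropy function. Fix the constants
\[
J=10^5,\qquad\eta=10^{-4}.
\]

\begin{lemma}\label{lem:accel}
Let $G$ be monotone, and choose $(S_0,\dots,S_J)$ uniformly from $p$ rising trajectories of length $J$ whose last sets are pairwise different. Put $\mu_j=\EE|S_j|$ and $\Delta=N-\log p$. Then
\[
\frac{\mu_2-\mu_0}{2}\le\frac\Delta2+(1-2\eta)\,\frac{\mu_J-\mu_0}{J}.
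\]
\end{lemma}
\begin{proof}
Replacing $G(S)$ by $S\cup G(S)$ preserves monotonicity and the given trajectories, so assume that $S\subseteq G(S)$ for all $S$. Denote the random trajectory by $\omega$. Each $S_j$ determines $S_J$, and hence determines $\omega$.

Given $\omega$, let $R$ be uniformly distributed over the sets with $S_0\subseteq R\subseteq S_2$. Then $H(R\mid\omega)=\mu_2-\mu_0$ and $H(R)\le N$, so
\begin{equation}\label{eq:low}
H(\omega\mid R)=H(\omega)+H(R\mid\omega)-H(R)\ge\mu_2-\mu_0-\Delta .
\end{equation}

To bound this entropy from above, put $R_j=G^j(R)$. These sets are nested, and monotonicity gives
\[
S_j\subseteq R_j\subseteq S_{j+2},\qquad0\le j\le J-2.
\]
The blocks $B_j=R_j\setminus R_{j-1}$, for $1\le j\le J-2$, are disjoint and are determined by $R$. Their union $B$ lies in $S_J\setminus S_0$. An element of $B_j$ is outside $S_{j-1}$ and inside $S_{j+2}$, so it enters the trajectory at one of three times. We split $B_j$ accordingly into an early, a middle and a late part:
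\[
E_j=B_j\cap S_j,\qquad M_j=B_j\cap(S_{j+1}\setminus S_j),\qquad L_j=B_j\setminus S_{j+1}.
\]

Fix $1\le j\le J-3$. From $R_{j-1}\subseteq S_{j+1}\subseteq R_{j+1}$ we get
\[
S_{j+1}=R_{j-1}\cup(B_j\setminus L_j)\cup E_{j+1}.
\]
Therefore
\begin{equation}\label{eq:dec1}
(R,L_j,E_{j+1})\ \text{determines}\ \omega .
\end{equation}

There is a second way to recover $\omega$. The set $P=R_{j-1}\cup E_j$ satisfies $S_j\subseteq P\subseteq S_{j+1}$, and so $S_{j+1}\subseteq G(P)\subseteq S_{j+2}$. Intersecting with $B_{j+1}$ gives
\[
E_{j+1}=\bigl(G(P)\cap B_{j+1}\bigr)\setminus M_{j+1}.
\]
Since also $L_j=B_j\setminus(E_j\cup M_j)$, it follows from \eqref{eq:dec1} that
\begin{equation}\label{eq:dec2}
(R,E_j,M_j,M_{j+1})\ \text{determines}\ \omega .
\end{equation}

Given $R$, let $e_z$, $m_z$ and $l_z$ be the conditional probabilities that $z\in B$ lies in the early, middle or late part of its block. They sum to one. Apply subadditivity to \eqref{eq:dec1} and to \eqref{eq:dec2}, sum over $j$, and use $h(e_z)\le1$ in the second case. This yields
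\begin{align}
(J-3)H(\omega\mid R)&\le\EE\sum_{z\in B}\bigl(h(e_z)+h(l_z)\bigr),\label{eq:up1}\\
(J-3)H(\omega\mid R)&\le\EE\sum_{z\in B}\bigl(1+2h(m_z)\bigr).\label{eq:up2}
\end{align}

The two summands cannot both be close to $2$. If $m_z\le0.04$, then $h(m_z)\le1/4$, so they are at most $2$ and $3/2$. If $m_z>0.04$, concavity gives
\[
h(e_z)+h(l_z)\le2h\bigl((1-m_z)/2\bigr)\le2h(0.48)<1.998,
\]
so they are at most $1.998$ and $3$. In both cases, $0.999$ times the first summand plus $0.001$ times the second is at most $1.9995$. Combining \eqref{eq:up1} and \eqref{eq:up2} with these weights, we obtain
\[
H(\omega\mid R)\le\frac{1.9995}{J-3}\,\EE|B|\le2(1-2\eta)\,\frac{\mu_J-\mu_0}{J}.
\]
Together with \eqref{eq:low}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rising}]
Choose one of the trajectories uniformly, define $\mu_j$ and $\Delta\ge0$ as in the lemma, and write
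\[
\sigma(a,n)=\frac{\mu_{a+n}-\mu_a}{n}
\]
for the mean growth rate on $[a,a+n]$. The trajectories rise strictly, so $1\le\sigma(a,n)\le N$.

If $a+Jt\le K$, Lemma~\ref{lem:accel} applies to $G^t$ and the sets $S_a,S_{a+t},\dots,S_{a+Jt}$. The last of these determines $S_K$, so it does distinguish the trajectories. Dividing the conclusion by $t$ gives
\[
\sigma(a,2t)\le\frac\Delta{2t}+(1-2\eta)\,\sigma(a,Jt).
\]
As $(1-\eta)/(1-2\eta)\ge1+\eta$, we find for every $s>0$ that
\begin{equation}\label{eq:boost}
\sigma(a,2t)\ge s\ \text{ and }\ 2\eta st\ge\Delta\quad\Longrightarrow\quad\sigma(a,Jt)\ge(1+\eta)s .
\end{equation}

Let $s_i=(1+\eta)^i$, and let $I$ be the least index with $s_I>N$; then $I=O(\log N)$. Let $t_i$ be the least element of $\{1,2,4,\dots\}$ with $2\eta s_it_i\ge\Delta$. Then $t_{i+1}$ divides $t_i$, and $t_i\le1+\Delta/(\eta s_i)$.

Suppose that $K\ge J\sum_{i<I}t_i$. We construct integers $a_0,\dots,a_I$ with
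\[
a_i\le J\sum_{j<i}t_j\qquad\text{and}\qquad\sigma(a_i,2t_i)\ge s_i,
\]
starting from $a_0=0$. Given $a_i$ with $i<I$, we have $a_i+Jt_i\le K$, and \eqref{eq:boost} gives $\sigma(a_i,Jt_i)\ge s_{i+1}$. Since $J$ is even, the interval $[a_i,a_i+Jt_i]$ splits into intervals of length $2t_{i+1}$. One of them has growth rate at least $s_{i+1}$, and we let $a_{i+1}$ be its left end. At the last stage the growth rate exceeds $N$, which is impossible. Consequently
\[
K<J\sum_{i<I}t_i\le JI+\frac{J(1+\eta)}{\eta^2}\,\Delta=O(\log N+\Delta).\qedhere
\]
\end{proof}

\subsection{The Size of an Orbit}
A single inclusion between two sets of an orbit splits the rest of it into rising trajectories.

\begin{cor}\label{cor:orbit}
There is an absolute constant $C_2$ such that the following holds for every monotone map $G$ on $2^\X$ and every $S\subseteq\X$.
\begin{enumerate}
\item[(i)] If $S\subseteq G^p(S)$ and $1\le p\le2^N$, then the orbit of $S$ has size at most $C_2\,p\log(N2^N/p)$.
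\item[(ii)] In all cases, the orbit of $S$ has size at most $C_2\,2^N\log N/\sqrt N$.
\end{enumerate}
\end{cor}
\begin{proof}
Write $S_n=G^n(S)$ and let $\Lambda$ be the size of the orbit. Set
\[
\varphi(p)=p\log(N2^N/p),
\]
which is increasing for $0<p\le N2^N/e$.

For (i), note that $\varphi(p)\ge p$, so we may assume $\Lambda\ge2p$. Put $K=\lfloor\Lambda/p\rfloor-1$. Monotonicity gives $S_n\subseteq S_{n+p}$ for all $n$, and $S_0,\dots,S_{\Lambda-1}$ are pairwise different. Hence the sequences
\[
(S_i,S_{i+p},\dots,S_{i+Kp}),\qquad0\le i<p,
\]
are rising trajectories for $G^p$ with different last sets. By Proposition~\ref{prop:rising}, $\Lambda<(K+2)p\le(C_1+2)\varphi(p)$.

For (ii), let $W=\binom N{\lfloor N/2\rfloor}\le2^N/\sqrt N$. By Sperner's theorem there are $0\le i<i+p\le W$ such that $S_i$ and $S_{i+p}$ are comparable, possibly equal. We may assume $S_i\subseteq S_{i+p}$: otherwise, take complements and use the monotone map $U\mapsto\X\setminus G(\X\setminus U)$. Applying (i) to $S_i$ gives
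\[
\Lambda\le i+(C_1+2)\varphi(p)\le\frac{2^N}{\sqrt N}+(C_1+2)\,\varphi\Bigl(\frac{2^N}{\sqrt N}\Bigr)=O\Bigl(\frac{2^N\log N}{\sqrt N}\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:main}]
By Lemma~\ref{lem:support}, every horizon is smaller than the size of the orbit of $\D$ under $F$. Part (b) thus follows from Corollary~\ref{cor:orbit}(ii). If the return time is $p\le r\le2^N/N$, then $\D\subseteq F^p(\D)$. Corollary~\ref{cor:orbit}(i) bounds the horizon by $C_2\varphi(p)\le C_2\varphi(r)\le2C_2\,r\log(2^N/r)$.
\end{proof}

\section{One Time for All Homogeneous Chains}\label{sec:lr2}
It remains to consider (LR2). For interval chains, the equivalence with (LR1) decides (LR0) in polynomial time. The following result shows that no such test exists for (LR2) unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{th:lr2}
Deciding (LR2) for interval chains with rational bounds is $\Sigma_2^p$-complete. It remains hard when each row is either uniform on a set of states or vacuous on two states.
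\end{theorem}
\begin{proof}
\emph{Membership.} The adjacency matrix $A$ of a digraph on $N$ vertices satisfies $A^{n+N!}=A^n$ in Boolean arithmetic for all $n\ge(N-1)^2+1$~\cite{schwarz}. So if some $n$ witnesses (LR2), then some $n\le N^2+N!$ does, and it has polynomially many digits.

Call a digraph on $\X$ admissible if each row contains a mass function supported on the out-neighbours of its state. A time $n$ witnesses (LR2) exactly when every admissible digraph has a walk of length $n$ from $x$ to $\D$. For a given digraph, admissibility is checked from the interval bounds, and the existence of the walk by repeated squaring. Both take polynomial time.

\emph{Hardness.} We reduce from deciding $\exists a\,\forall b\,\Phi(a,b)$, where $\Phi$ is a disjunction of terms with at most three literals; this problem is $\Sigma_2^p$-complete~\cite{stockmeyer}. Replace $b$ by three copies, and let the $s$-th universal literal of each term refer to copy $s$. Add two-literal terms which together say that the copies are not all equal. This preserves the truth value, and each term now has at most one literal from each copy.

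Let $K$ be the least power of two exceeding the number of literals in one copy, and put $Q=K^3$. Give the literals of each copy different numbers in $\{1,\dots,K-1\}$. For a term $\psi$, let $c_s$ be the number of its literal from copy $s$, or zero if it has none, and define
\[
t_\psi=10+c_1+Kc_2+K^2c_3\in[10,10+Q).
\]
Let $p_i$ be the $i$-th odd prime. Following Stockmeyer and Meyer~\cite{sm}, we let an integer $n$ encode the assignment $a(n)$ in which $a_i$ is true exactly when $p_i$ divides $n$. The chain has three parts.
\begin{enumerate}
\item There is a deterministic cycle on $\Z_Q$, on which each step adds one and $0$ is a target state. The row of the initial state $x$ is vacuous on two states: the state $1$ of this cycle, and a state $v_0$.
\item For $s=1,2,3$, the row of $v_{s-1}$ is uniform on one state for each variable of copy $s$ and one extra state. From the extra state, a deterministic path of two steps leads to $v_s$. The row of a variable is vacuous on two states that represent its literals. From the literal numbered $c$, a deterministic path of $1+K^{s-1}c$ steps leads to $v_s$.
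\item For each term $\psi$ there is a deterministic cycle on $\Z_{Q_\psi}$, on which each step adds one. Here $Q_\psi$ is $Q$ times the product of the $p_i$ for which $a_i$ occurs in $\psi$. Its state $j$ is a target if $Q$ divides $j$ and $a(j)$ satisfies the existential literals of $\psi$. The row of $v_3$ is uniform on the states $t_\psi+1$ of these cycles, one for each term.
\end{enumerate}
The construction has polynomial size.

A path from $x$ through $v_0$ arrives at $v_3$ at a time $t\in[10,10+Q)$. The base-$K$ digits of $t-10$ record the literals it has visited. If it then enters the cycle of $\psi$, its position at time $n>t$ is $n+t_\psi-t$ modulo $Q_\psi$. When $Q$ divides $n$, this position is a target exactly when the path has visited precisely the universal literals of $\psi$, and $a(n)$ satisfies the existential ones.

Suppose that $n$ witnesses (LR2). A matrix that sends $x$ to the first cycle shows that $Q$ divides $n$. Given any $b$, take the matrix that sends $x$ to $v_0$ and each variable to its true literal. It has a path to the target at time $n$, so $(a(n),b)$ satisfies some term. Hence the formula is true.

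Conversely, suppose that $\Phi(a,b)$ holds for some $a$ and all $b$. By the Chinese remainder theorem, there is a multiple $n>10+Q$ of $Q$ with $a(n)=a$. Let $T\in\T$. If $T$ allows $x$ to enter the first cycle, the target has positive probability at time $n$. Otherwise $x$ moves to $v_0$. For each variable, choose a literal to which $T$ gives positive probability; this defines $b$. Some term $\psi$ is satisfied by $(a,b)$. The path through its universal literals, using the extra state for each copy in which it has none, and then into its cycle, has positive probability and is at a target at time $n$. Thus (LR2) holds.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}
We have measured what is lost when the closedness assumption in~\cite[Proposition~3.8]{sangalli} is removed. Return time one is enough to keep both the equivalence of the four definitions and the linear horizon. Return time two already breaks the equivalence, and for return time at most $r\le2^N/N$ the worst horizon has order $r\log(2^N/r)$. For arbitrary targets it is $2^N/N^{1/2+o(1)}$, even for interval chains with a bounded number of imprecise rows. Together with the hardness of (LR2), this supports the choice of (LR0) as the working definition when computing hitting probabilities.

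Three questions remain.
\begin{itemize}
\item \textit{The logarithmic factor.} We have not determined whether $\tau(N)=O(2^N/\sqrt N)$. Our proof uses only the power $F^p$ of the support map, so an improvement might come from using the intermediate steps as well.
\item \textit{The constants.} We did not optimise them, and those in Section~\ref{sec:upper} are so large that the gain over $2^N$ is of asymptotic interest only.
\item \textit{Fewer imprecise rows.} With none, the horizon is at most $N-1$. We do not know the least number of imprecise rows for which it can have order $2^N/\sqrt N$.
\end{itemize}

\appendix
\section{Proofs of Auxiliary Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:support}]
The operator $\lT$ preserves order and commutes with multiplication by positive constants. The first property makes $F$ monotone. If $f\ge0$ has support $S$, then $a\one_S\le f\le b\one_S$ for some $a,b>0$. Hence $a\lT\one_S\le\lT f\le b\lT\one_S$, and $\lT f$ is nonnegative with support $F(S)$. Induction on $n$ gives the second claim.
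\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interval}]
The intervals admit a mass function that vanishes on $S$ exactly when their upper bounds sum to at least one over $\X\setminus S$. Truncating the bounds at one does not affect this condition. It therefore reads $a(\X)-a(S)\ge a(\X)-\theta+1$, that is, $a(S)<\theta$. Taking $S=\emptyset$ shows that the row is nonempty. The minimum defining $[\lT\one_S](x)$ is attained, so it is positive exactly when $a(S)\ge\theta$.
\end{proof}

\end{document}
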